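# Conditional mean embedding rates from one extra sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the minimax rates for conditional mean embeddings of Grünewälder et al. (2012), who obtain them from the regression theory of Caponnetto & De Vito (2007). The upper rates follow by taking the expectation of one inequality, which compares the residual at a new point before and after that point joins the training set. We need no concentration inequality, bias–variance decomposition or operator convexity, and the true embedding may lie outside the hypothesis space. The lower rate follows from counting signs and the Cauchy–Schwarz inequality. Both bounds hold at finite sample size, and they match without a logarithmic factor.

## 1. Introduction/Motivation

Conditional mean embeddings (Song et al., 2009) turn conditional expectations into inner products in a reproducing kernel Hilbert space (RKHS). Grünewälder et al. (2012) identified the standard estimator of these embeddings as a vector-valued ridge regressor. Their main theoretical result, Corollaries 4.1 and 4.2 of that paper, is that the estimator converges at a nearly minimax rate.

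The identification takes a few lines. The difficulty lies in the rates, which are quoted from two theorems of Caponnetto & De Vito (2007). Shorter analyses of ridge regression have appeared since, but those we know cover only part of the statement (see Section 4.1).

In this paper we prove the whole result from first principles. Adding a test point to the training set multiplies its residual by $I-H$, where $H$ is the leverage of the point. The test error therefore exceeds the training error by at most a fraction $2\|H\|$ of itself. Part of this excess is noise times leverage, and gives the rate. The rest is at most half of the quantity being bounded, and moves to the other side.

The proofs of the upper and lower rates are in Apps. A and B. They use only the elementary identities (1)–(3) below.

## 2. Background

### 2.1 Conditional mean embeddings

Let $(X,Y)$ be random in $\mathcal X\times\mathcal Y$, and let $L$ be a kernel on $\mathcal Y$ with separable RKHS $\mathcal V$. Put $V=L(Y,\cdot)$ and assume $\mathbb E\|V\|^2<\infty$. The *conditional mean embedding* is $m(x)=\mathbb E[V\mid X=x]$. It satisfies $\mathbb E[h(Y)\mid X]=\langle h,m(X)\rangle$ for $h\in\mathcal V$. A candidate $\mu:\mathcal X\to\mathcal V$ has risk and surrogate risk

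$$
\mathcal E[\mu]=\sup_{\|h\|\le1}\mathbb E\langle h,m(X)-\mu(X)\rangle^2,
\qquad
\mathcal E_s[\mu]=\mathbb E\|V-\mu(X)\|^2 .
$$

We write $P$ for the law of $(X,V)$, and $\langle f,g\rangle_P=\mathbb E\langle f(X),g(X)\rangle$. The data $(x_i,v_i)$, $i\ge1$, are i.i.d. with law $P$.

### 2.2 Vector-valued RKHSs

Let $\mathcal H_\Gamma$ be a separable Hilbert space of measurable functions $\mathcal X\to\mathcal V$ whose evaluation maps $\Gamma_x^*f=f(x)$ are bounded (Micchelli & Pontil, 2005). Its kernel is $\Gamma(x,x')=\Gamma_x^*\Gamma_{x'}$. We assume $\|\Gamma(x,x)\|\le\kappa$, so that $\|f(x)\|^2\le\kappa\|f\|_\Gamma^2$. Define

$$
T=\mathbb E\,\Gamma_X\Gamma_X^*,\qquad S_n=\sum_{i\le n}\Gamma_{x_i}\Gamma_{x_i}^* .
$$

Then $\langle f,Tg\rangle_\Gamma=\langle f,g\rangle_P$ and $\|T\|\le\kappa$.

## 3. Estimating conditional expectations

### 3.1 The embedding estimator as a regressor

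For $\lambda>0$, let $\hat\mu_n$ minimise

$$
\sum_{i\le n}\|v_i-\mu(x_i)\|^2+\lambda\|\mu\|_\Gamma^2
$$

over $\mathcal H_\Gamma$. The sum is not divided by $n$, so the normalised parameter is $\lambda/n$. Completing the square shows that $\hat\mu_n$ is the unique solution of

$$
(S_n+\lambda)\hat\mu_n=\sum_{i\le n}\Gamma_{x_i}v_i. \tag{1}
$$

Suppose $\Gamma=K\,\mathrm{Id}$ for a scalar kernel $K$ with Gram matrix $\mathbf K$. The estimator of Song et al. is $\mu=\sum_i\Gamma_{x_i}a_i$, where $a_i=\sum_j[(\mathbf K+\lambda I)^{-1}]_{ij}v_j$. It satisfies $\mu(x_i)+\lambda a_i=v_i$. Applying $\Gamma_{x_i}$ and summing gives (1), so $\mu=\hat\mu_n$. This is the equivalence of Grünewälder et al.

### 3.2 Relations between the two risks

Expanding the square gives

$$
\mathcal E_s[\mu+f]-\mathcal E_s[\mu]=\|f\|_P^2-2\langle m-\mu,f\rangle_P. \tag{2}
$$

Hence $\mu'\in\mathcal H_\Gamma$ minimises $\mathcal E_s$ over $\mathcal H_\Gamma$ exactly when $\langle m-\mu',f\rangle_P=0$ for all $f\in\mathcal H_\Gamma$. In that case the excess risk of $\mu\in\mathcal H_\Gamma$ is

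$$
\mathcal R[\mu]:=\mathcal E_s[\mu]-\mathcal E_s[\mu']=\|\mu-\mu'\|_P^2. \tag{3}
$$

The two comparison theorems of Grünewälder et al. also follow, although the rates do not need them. Observe that $\sqrt{\mathcal E[\mu]}$ is a seminorm of $m-\mu$. It is at most $\|m-\mu\|_P$, and by separability it vanishes only if $\mu=m$ a.s. So if $m\in\mathcal H_\Gamma$, then $m$ is the a.s. unique minimiser of both risks, and $\mathcal E\le\mathcal R$.

In general, let $\mu,\mu^*\in\mathcal H_\Gamma$ with $\mathcal R[\mu]\le\delta$, and put $\eta^2=\sup_{\|f\|_\Gamma\le1}\mathbb E\langle f(X),m(X)-\mu^*(X)\rangle^2$. By (2), $\|\mu-\mu^*\|_P^2\le\delta+2\eta\|\mu-\mu^*\|_\Gamma$, and so

$$
\sqrt{\mathcal E[\mu]}\le\sqrt{\mathcal E[\mu^*]}+\sqrt{2\eta(\|\mu^*\|_\Gamma+\|\mu\|_\Gamma)}+\sqrt\delta .
$$

## 4. Convergence rates for embeddings

We state the bounds, compare the proofs with earlier ones, and then discuss the assumptions.

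### 4.1 Convergence theorems

As in the original result, assume $\operatorname{Tr}\Gamma(x,x)\le\kappa$. Then $T$ has finite trace. Let $t_1\ge t_2\ge\dots$ be its positive eigenvalues, with orthonormal eigenvectors $e_j$.

Fix positive constants $M,\Sigma,R,\alpha,\beta$. For $1<b\le\infty$ and $1\le c\le2$, the class $\mathscr P(b,c)$ of Caponnetto & De Vito consists of the laws on $\mathcal X\times\mathcal V$ that satisfy Table 1.

| | Assumption |
|---|---|
| (A1) Target | $\mathcal E_s$ has a minimiser $\mu'=T^{(c-1)/2}g$ in $\mathcal H_\Gamma$, with $\lVert g\rVert_\Gamma^2\le R$. |
| (A2) Noise | $\xi=V-\mu'(X)$ satisfies $\mathbb E[e^{\lVert\xi\rVert/M}-\lVert\xi\rVert/M-1\mid X]\le\Sigma^2/(2M^2)$. |
| (A3) Spectrum | If $b<\infty$, then $\alpha\le j^bt_j\le\beta$ for all $j\ge1$. If $b=\infty$, then $\operatorname{rank}T\le\beta$. |

*Table 1. The class $\mathscr P(b,c)$. It is not assumed that $\mu'=m$.*

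Since $e^z-z-1\ge z^2/2$ for $z\ge0$, (A2) implies $\mathbb E[\|\xi\|^2\mid X]\le\Sigma^2$. The upper bound needs nothing more from the noise. Put

$$
D_n=\sum_j\min\Big\{\frac1n,\frac{t_j}\lambda\Big\}.
$$

**Theorem 4.1** (Proof in App. A). *Let $\mu'$ minimise $\mathcal E_s$ over $\mathcal H_\Gamma$, and let $\mathbb E[\|\xi\|^2\mid X]\le\Sigma^2$. For all $n\ge1$ and $\lambda\ge8\kappa$,*

$$
\mathbb E\,\mathcal R[\hat\mu_n]\le\frac{2\lambda\|\mu'\|_\Gamma^2}{n}+8\Sigma^2D_n .
$$

**Theorem 4.2** (Proof in App. B). *Let $\dim\mathcal V<\infty$ and $b<\infty$, and let $\mathscr P(b,c)$ be nonempty. There is $\tau>0$ such that, for every $n$ and every estimator $\nu_n\in\mathcal H_\Gamma$ based on $n$ samples,*

$$
\sup_{P\in\mathscr P(b,c)}P^n\Big[\mathcal R[\nu_n]>\tau n^{-\frac{bc}{bc+1}}\Big]\ge1-e^{-k/32},
\qquad k=\big\lfloor n^{\frac1{bc+1}}\big\rfloor .
$$

Together these give the result of Grünewälder et al. We make their regularisation schedules explicit.

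**Corollary 4.3.** *Let $\dim\mathcal V<\infty$, and let the classes below be nonempty. For every $\epsilon>0$, each of the following holds with some $\tau>0$.*

*(i) For $c>1$ and $\lambda=8\kappa$,*
$$\limsup_n\sup_{P\in\mathscr P(\infty,c)}P^n\big[\mathcal R[\hat\mu_n]>\tau/n\big]<\epsilon .$$

*(ii) For $\lambda/n=(\log n/n)^{2/3}$,*
$$\limsup_n\sup_{P\in\mathscr P(2,1)}P^n\big[\mathcal R[\hat\mu_n]>\tau(\log n/n)^{2/3}\big]<\epsilon .$$
*For $\lambda/n=n^{-2/3}$, the same holds without the logarithm.*

*(iii)*
$$\liminf_n\inf_{\nu_n}\sup_{P\in\mathscr P(2,1)}P^n\big[\mathcal R[\nu_n]>\tau n^{-2/3}\big]>1-\epsilon .$$

*Proof.* In (i), $D_n\le\beta/n$ and $\|\mu'\|_\Gamma^2\le\kappa^{c-1}R$, so $\mathbb E\mathcal R[\hat\mu_n]\le(16\kappa^cR+8\Sigma^2\beta)/n$. For $b<\infty$,

$$
D_n\le\int_0^\infty\min\Big\{\frac1n,\frac{\beta}{\lambda z^b}\Big\}dz=\frac{b}{(b-1)n}\Big(\frac{\beta n}\lambda\Big)^{1/b}. \tag{4}
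$$

In (ii) we therefore have $\mathbb E\mathcal R[\hat\mu_n]\le2R\lambda/n+16\Sigma^2\sqrt{\beta/(n\lambda)}$ once $\lambda\ge8\kappa$. Markov's inequality gives (i) and (ii), and Theorem 4.2 gives (iii). ∎

**State of the art.** Caponnetto & De Vito (2007) split the error around the regularised population solution and control the empirical operators by a Bernstein inequality in Hilbert space; see also the correction by Sutherland (2017). Their lower bound uses a packing set and a Fano-type inequality. For scalar outputs, Lin et al. (2017) remove the logarithm with a second-order expansion of the inverse operator. Li et al. (2022) prove upper and lower rates for embeddings with infinite-dimensional $\mathcal V$.

The shortest earlier arguments we know use the leave-one-out method, which Zhang (2003) developed for kernel methods. Mourtada & Rosasco (2022) separate bias and variance, and bound each by exchangeability, the Sherman–Morrison formula and operator convexity. They assume $m=\mu'$, so their result does not cover $\mathscr P(b,c)$.

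The closest work is Vaškevičius & Zhivotovskiy (2023, Thm. 2.2). For scalar linear regression, without assuming $m=\mu'$, they bound the excess risk by a penalty term plus the expectation of squared noise times leverage. They compute a stability term and a fitting term exactly, and use the curvature of the second to control the first.

**Comparison.** The extra sample, the leverage identity and the form of our bound come from these leave-one-out analyses. The simplification is to let the excess risk appear on both sides of one inequality, (5) below. This removes the exact stability and fitting computations and the cancellation between them. The training error is only compared with that of $\mu'$. Operator convexity is replaced by the bound $s/(s+\lambda)\le\min\{1,s/\lambda\}$.

For the lower bound we keep the finitely supported noise of Caponnetto & De Vito. We use the whole cube of signs, as in Assouad (1983), so no packing is constructed. The Cauchy–Schwarz step is an elementary instance of the small-ball method (Duchi & Wainwright, 2013; Chen et al., 2016), and is related to the strong converse of Venkataramanan & Johnson (2018).

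### 4.2 Assumptions

The following extensions are not needed for Corollary 4.3.

**Smoother targets.** Mourtada & Rosasco note that their bias bound is not sharp for $c>1$. Keeping one term that App. A discards gives a recursion in $n$ which covers that range. We have not seen this step elsewhere.

**Proposition 4.4** (Proof in App. C). *Under (A1) and the assumptions of Theorem 4.1,*
$$\mathbb E\,\mathcal R[\hat\mu_n]\le16R(\lambda/n)^c+16\Sigma^2D_n .$$

By (4), the choice $\lambda/n=n^{-b/(bc+1)}$ attains the rate of Theorem 4.2 for all $b<\infty$ and $c\in[1,2]$.

For $b=\infty$, every schedule with $8\kappa\le\lambda=O(n^{1-1/c})$ gives the rate $1/n$. Larger schedules cannot do so uniformly in general. To see this, take $\Gamma(x,x')=xx'$ on $[0,1]$, the constant input $X=\sqrt{\lambda/n}$, no noise, and $\|g\|_\Gamma^2=R$. Then $\hat\mu_n=\mu'/2$ and $\mathcal R[\hat\mu_n]=R(\lambda/n)^c/4$.

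**Infinite-dimensional outputs.** Let $\Gamma=K\,\mathrm{Id}$ with $K(x,x)\le\kappa$ and $\dim\mathcal V=\infty$, so that the trace condition fails. App. A uses a trace only to bound $\mathbb E\|H\|$. Here $H$ is the identity times the leverage for the scalar kernel $K$, so that step can be applied to $K$ instead. Theorem 4.1 and Proposition 4.4 thus remain true, with $t_j$ the eigenvalues of the scalar covariance operator.

**Laws on $\mathcal X\times\mathcal Y$.** The lower rate quoted by Grünewälder et al. concerns laws on $\mathcal X\times\mathcal V$, as does Theorem 4.2. Restricting it to outputs of the form $L(Y,\cdot)$ requires a further condition. For example, if $\mathcal Y$ is a single point and $\mathcal H_\Gamma$ contains the constants, a constant estimator has zero risk. It suffices that the class contain, with some slack, one law with nondegenerate noise.

**Proposition 4.5** (Proof in App. C). *Let $\dim\mathcal V<\infty$ and $b<\infty$. Suppose a law $P_0$ on $\mathcal X\times\mathcal Y$ satisfies (A3), satisfies (A1) with $R/4$ in place of $R$, and has $\|\xi\|\le\min\{M,\Sigma\}/4$. Suppose some bounded $\mathcal V$-valued $\zeta=\zeta(X,Y)$ satisfies*

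$$
\mathbb E_0[\zeta\mid X]=0,\qquad \mathbb E_0[\langle\zeta,w\rangle V\mid X]=w\quad\text{for all }w\in\mathcal V. \tag{N}
$$

*Then Theorem 4.2 holds for laws and samples on $\mathcal X\times\mathcal Y$. If $\Gamma=K\,\mathrm{Id}$, it suffices that (N) hold for one $w\ne0$.*

If the conditional covariance $C_X$ of $V$ is uniformly positive definite, take $\zeta=C_X^{-1}(V-m(X))$.

If $\Gamma=K\,\mathrm{Id}$, $c=1$ and $\mathcal H_\Gamma$ contains the constants, then any two points of $\mathcal Y$ with distinct features $\bar v\pm w$ suffice, provided $R,M,\Sigma$ are large enough. Take an input law satisfying (A3), let $Y$ be uniform on the two points and independent of $X$, and put $\zeta=(V-\bar v)/\|w\|^2$.

## 5. Outlook

The upper rates for conditional mean embeddings reduce to one inequality about one extra sample, and the lower rate reduces to a count of signs. Because we use Markov's inequality, $\tau$ in the upper rates grows like $1/\epsilon$. This is enough for the stated result, but concentration methods give polylogarithmic dependence under (A2). It would be interesting to obtain that dependence by an equally short argument.

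# SUPPLEMENTARY

## A. The upper bound

*Proof of Theorem 4.1.* Let $\Delta_n=\mathbb E\|\hat\mu_n-\mu'\|_P^2$, which is $\mathbb E\mathcal R[\hat\mu_n]$ by (3). It is finite, because comparing $\hat\mu_n$ with $0$ gives $\lambda\|\hat\mu_n\|_\Gamma^2\le\sum_{i\le n}\|v_i\|^2$.

Add the sample $(x,v)=(x_{n+1},v_{n+1})$, keeping $\lambda$ fixed, and put

$$
S=S_{n+1},\qquad H=\Gamma_x^*(S+\lambda)^{-1}\Gamma_x,\qquad r=v-\hat\mu_n(x),\qquad \xi=v-\mu'(x).
$$

By (1), $(S+\lambda)(\hat\mu_{n+1}-\hat\mu_n)=\Gamma_xr$, so $v-\hat\mu_{n+1}(x)=r-Hr$. Expanding the square gives $\|r\|^2\le\|r-Hr\|^2+2\|H\|\|r\|^2$. Since $r=\xi-(\hat\mu_n-\mu')(x)$ and $\|H\|\le\kappa/\lambda\le1/8$, we obtain

$$
\boxed{\;\|r\|^2\le\|v-\hat\mu_{n+1}(x)\|^2+4\|H\|\,\|\xi\|^2+\tfrac12\|(\hat\mu_n-\mu')(x)\|^2 .\;} \tag{5}
$$

We take expectations term by term.

- The point $(x,v)$ is independent of $\hat\mu_n$. So the left side has mean $\mathcal E_s[\mu']+\Delta_n$, and the last term has mean $\Delta_n/2$.

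- By symmetry of the $n+1$ samples, the first term on the right has the same mean as the average training error of $\hat\mu_{n+1}$. Comparing $\hat\mu_{n+1}$ with $\mu'$ in the objective bounds this mean by
$$\mathcal E_s[\mu']+\frac{\lambda}{n+1}\mathbb E\big(\|\mu'\|_\Gamma^2-\|\hat\mu_{n+1}\|_\Gamma^2\big).$$

- The operator $H$ is positive and depends only on the inputs, so the middle term has mean at most $4\Sigma^2\,\mathbb E\operatorname{Tr}H$. By symmetry, $(n+1)\mathbb E\operatorname{Tr}H=\mathbb E\operatorname{Tr}[S(S+\lambda)^{-1}]$. The operator $S(S+\lambda)^{-1}$ lies below both $I$ and $S/\lambda$, and $\mathbb ES=(n+1)T$. Computing the trace in an eigenbasis of $T$ gives
$$\mathbb E\operatorname{Tr}H\le\sum_j\min\Big\{\frac1{n+1},\frac{t_j}\lambda\Big\}\le D_n .$$

The terms $\mathcal E_s[\mu']$ cancel, leaving

$$
\Delta_n\le8\Sigma^2D_n+\frac{2\lambda}{n+1}\,\mathbb E\big(\|\mu'\|_\Gamma^2-\|\hat\mu_{n+1}\|_\Gamma^2\big). \tag{6}
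$$

Dropping the negative term proves the theorem. ∎

## B. The lower bound

*Proof of Theorem 4.2.* Fix the input law of any member of the class. The functions $\phi_j=e_j/\sqrt{t_j}$ are orthonormal for $\langle\cdot,\cdot\rangle_P$. For $\theta\in\{\pm1\}^k$ and a constant $\gamma>0$ chosen below, put

$$
f_\theta=\frac\gamma{\sqrt n}\sum_{j\le k}\theta_j\phi_j .
$$

Since $k^{bc+1}\le n$, we have $f_\theta=T^{(c-1)/2}g_\theta$ with

$$
\|g_\theta\|_\Gamma^2=\frac{\gamma^2}n\sum_{j\le k}t_j^{-c}\le\frac{\gamma^2}{\alpha^c},
\qquad
\sup_x\|f_\theta(x)\|^2\le\frac{\kappa^c\gamma^2}{\alpha^c}. \tag{7}
$$

**The laws.** Let $d=\dim\mathcal V$ and $s=\min\{M,\Sigma\}/4$. Under $P_0$, let $V$ be independent of $X$ and uniform on $\{\pm su_1,\dots,\pm su_d\}$, where $(u_i)$ is an orthonormal basis of $\mathcal V$. Put $\zeta=(d/s^2)V$. Then $\|\zeta\|\le Z:=d/s$, and

$$\mathbb E_0[\zeta\mid X]=0,\qquad \mathbb E_0[\langle\zeta,w\rangle V\mid X]=w\quad(w\in\mathcal V).$$

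By (7), we can fix $\gamma\le1/(4Z)$, independently of $n$, so that $\|g_\theta\|_\Gamma^2\le R/4$ and $\sup_x\|f_\theta(x)\|\le\min\{s,1/Z\}$. Then

$$
p_\theta=1+\langle\zeta,f_\theta(X)\rangle
$$

is a probability density with respect to $P_0$. The resulting law $P_\theta$ has the same input law, and its conditional mean is $f_\theta$. So (A1) and (A3) hold with $\mu'=f_\theta$. Condition (A2) holds because $\|\xi\|\le2s$ and $e^z-z-1\le z^2$ on $[0,1]$. Thus $P_\theta\in\mathscr P(b,c)$. Moreover,

$$
\mathbb E_0\Big[\Big(\frac{dP_\theta^n}{dP_0^n}\Big)^2\Big]=(\mathbb E_0p_\theta^2)^n\le\Big(1+\frac{Z^2\gamma^2k}n\Big)^n\le e^{k/16}. \tag{8}
$$

**Counting signs.** Fix $\nu\in\mathcal H_\Gamma$. Let $N$ count the $j\le k$ for which $\theta_j\ne\operatorname{sign}\langle\nu,\phi_j\rangle_P$, with $\operatorname{sign}0=1$. Bessel's inequality gives $\|\nu-f_\theta\|_P^2\ge\gamma^2N/n$. For uniformly random $\theta$, the count $N$ is binomial with parameters $k$ and $1/2$, so

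$$
\Pr[N\le k/4]\le3^{k/4}\,\mathbb E3^{-N}=(16/27)^{k/4}\le e^{-k/8}.
$$

Let $A_\theta$ be the event $\|\nu_n-f_\theta\|_P^2\le\gamma^2k/(4n)$. We have shown that each sample belongs to at most a fraction $e^{-k/8}$ of these events. By Cauchy–Schwarz and (8),

$$
2^{-k}\sum_\theta P_\theta^n(A_\theta)^2\le e^{k/16}\,2^{-k}\sum_\theta P_0^n(A_\theta)\le e^{-k/16}.
$$

Hence $P_\theta^n(A_\theta)\le e^{-k/32}$ for some $\theta$. Since $k\ge\frac12n^{1/(bc+1)}$, the theorem follows from (3) with $\tau=\gamma^2/8$. ∎

## C. Proofs of the extensions

*Proof of Proposition 4.4.* Put $\rho=\lambda/(n+1)$ and $u=\hat\mu_{n+1}-\mu'$. For $t\ge0$ we have $\rho^{2-c}t^{c-1}\le t+\rho$. Therefore

$$
-2\rho\langle\mu',u\rangle_\Gamma
=-2\big\langle\rho^{c/2}g,\;\rho^{1-c/2}T^{(c-1)/2}u\big\rangle_\Gamma
\le4R\rho^c+\tfrac14\big(\|u\|_P^2+\rho\|u\|_\Gamma^2\big).
$$

Now $\|\mu'\|_\Gamma^2-\|\hat\mu_{n+1}\|_\Gamma^2=-2\langle\mu',u\rangle_\Gamma-\|u\|_\Gamma^2$, so (6) gives

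$$
\Delta_n\le B_n+\tfrac12\Delta_{n+1},\qquad B_n:=8R(\lambda/n)^c+8\Sigma^2D_n .
$$

Keep $\lambda$ fixed. Then $B_n$ is nonincreasing, and $\Delta_n=O(n)$ by the comparison with $0$ at the start of App. A. Iterating gives $\Delta_n\le2B_n+2^{-\ell}\Delta_{n+\ell}$ for every $\ell$. Let $\ell\to\infty$. ∎

*Proof of Proposition 4.5.* In App. B, use the given $P_0$ and $\zeta$, with $Z$ a bound on $\|\zeta\|$. Let $\mu_0$ be the minimiser in (A1) under $P_0$. The density $p_\theta$ now defines a law on $\mathcal X\times\mathcal Y$. By (N), it preserves the input law and adds $f_\theta$ to the conditional mean.

By the criterion following (2), $\mu_0+f_\theta$ minimises $\mathcal E_s$ under $P_\theta$. The triangle inequality gives (A1) and $\|\xi\|\le2s$, so $P_\theta$ lies in the class. Bound (8) is unchanged, and the sign count applies to $\nu_n-\mu_0$.

If $\Gamma=K\,\mathrm{Id}$, replace $e_j$ by $\psi_jw/\|w\|$, where $\psi_j$ is the $j$th orthonormal eigenfunction of the scalar covariance operator. This is an eigenvector of $T$ with eigenvalue $t_{jd}\ge\alpha d^{-b}j^{-b}$, so (7) holds with $\alpha d^{-b}$ in place of $\alpha$. Each $f_\theta$ then takes values in $\mathbb Rw$, so (N) is needed only for $w$. ∎
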